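# How Much of the Lovász Vector Does a Complete Graph Representation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many entries of Lovász' vector of homomorphism counts must be kept, or sampled, to tell apart all graphs with at most $n$ vertices. Expectation-complete embeddings become complete after enough samples, but their sample bound depends on a separation probability whose best value has been unknown. We show that this value is $n^{-\Theta(n)}$, and that a smallest complete subvector has $n^{\Theta(n)}$ of the $2^{\Theta(n^2)}$ entries. The lower bound makes no assumption on runtime and holds for graphs of degree at most five that colour refinement distinguishes. With three vertex labels it holds for patterns of unlimited size. The upper bound can be attained in expected polynomial time per sample.

## 1 Introduction

We study the price of turning completeness in expectation into completeness. Welke et al. (2023) embed a graph by counting homomorphisms from random patterns with at most $n$ vertices. If every pair of non-isomorphic graphs is separated by one random pattern with probability at least $p$, then $O(n^2/p)$ patterns are likely to separate all pairs. Their universality theorem rests on this bound and leaves $p$ unspecified. We show that the best possible $p$ is $n^{-\Theta(n)}$, and that choosing the patterns deterministically does not help. The best upper bound we know from earlier work is $n^{O(n\log n)}$ patterns, and we know of no earlier superpolynomial lower bound on their number.

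Our lower bound comes from $n^{\Omega(n)}$ pairs of labelled graphs such that each pair is separated by a tree, but no pattern separates two of the pairs. Our upper bound comes from certificates of non-isomorphism that can be described with $O(n\log n)$ bits, however dense the graphs are.

Section 2 fixes notation. In Section 3 we construct the hard pairs (Theorem 3) and derive lower bounds for every pattern distribution (Corollary 6). In Section 4 we give a complete set of $n^{O(n)}$ patterns (Theorem 7), which settles the order of the exponent (Theorem 9). Section 5 draws consequences for graph neural networks. Section 6 discusses related work and the origins of our tools, and Section 7 concludes.

## 2 Background and Notation

Graphs are finite, simple and undirected. We write $v(G)$ for the number of vertices of $G$ and $[n]=\{1,\dots,n\}$. In a *$q$-labelled* graph each vertex carries a label from $\mathbb Z_q$, and adjacent vertices may share a label. Unlabelled graphs are the case $q=1$. Let $\mathcal G_n^q$ be the set of $q$-labelled graphs with at most $n$ vertices, up to isomorphism, and let $\mathcal G_n=\mathcal G^1_n$. Throughout, $q$ is a constant.

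A *homomorphism* from a *pattern* $F$ to $G$ is a map $V(F)\to V(G)$ that preserves edges and labels. Their number is $\hom(F,G)$, and $\operatorname{inj}(F,G)$ counts the injective ones. We say that $F$ *separates* $G$ and $G'$ if $\hom(F,G)\ne\hom(F,G')$. By Möbius inversion, $\operatorname{inj}(F,\cdot)$ is a linear combination of the functions $\hom(F/\mathcal P,\cdot)$. Here $\mathcal P$ ranges over the partitions of $V(F)$ into independent sets with constant label, and $F/\mathcal P$ is the quotient graph (Lovász, 2012, Chapter 5).

The *product* $G\times G'$ has as vertices the pairs $(v,v')$ of equally labelled vertices, each with that label. Two pairs are adjacent if they are adjacent in both coordinates.

### 2.1 Complete Pattern Sets

The *Lovász vector* $(\hom(F,G))_{F\in\mathcal G_n^q}$ determines $G\in\mathcal G_n^q$ (Lovász, 1967). We measure how far it can be thinned out.

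**Definition 1.** A set of patterns is *complete* on $\mathcal G_n^q$ if any two non-isomorphic graphs in $\mathcal G_n^q$ are separated by one of its members. The *separation probability* of a distribution $\mathcal D$ on patterns is
$$p(\mathcal D)=\min_{G\not\simeq G'\in\mathcal G_n^q}\ \Pr_{F\sim\mathcal D}\big(F\text{ separates }G\text{ and }G'\big).$$

The random embedding of Welke et al. (2023) is expectation-complete exactly if $p(\mathcal D)>0$. This is the parameter $p$ in the proof of their Theorem 4.

We also use the following description of colour refinement, also called the 1-dimensional Weisfeiler-Leman (WL) test.

**Theorem 2** (Dvořák, 2010; Dell et al., 2018; see also Barceló et al., 2021). *Two labelled graphs have the same colour histogram after $T$ rounds of colour refinement if and only if no labelled tree of radius at most $T$ separates them.*

## 3 Pairs of Graphs That Share No Separating Pattern

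The following example is the source of all our lower bounds.

**Theorem 3.** *There are $N\ge n^{(1/18-o(1))n}$ pairs $(G_\sigma^0,G_\sigma^1)$ of graphs in $\mathcal G_n^3$, all of maximum degree at most $5$, with these properties.*

1. *Each pair is separated by a tree, and hence by colour refinement. This remains true if the labels are erased.*
2. *Every $3$-labelled pattern, of any size, separates at most one of the pairs.*
3. *If the labels are erased, every unlabelled pattern $F$ separates at most $3^{v(F)}$ of the pairs.*

Each pair encodes a system of equations over $\mathbb F_2$. Short paths carry the value $0$ to a long path, which adds up what it receives. The two graphs prescribe different values for the sum.

### 3.1 The Construction

Let $h$ be a positive multiple of $3$, let $r\ge h^2$, and put $L=rh$. Let $\Sigma$ be the set of tuples $\sigma=(\sigma_0,\dots,\sigma_{r-1})$ of permutations of $[h]$ with $\sigma_t(i)\equiv i \pmod 3$ for all $t$ and $i$. For $\sigma\in\Sigma$, the *base graph* $B_\sigma$ has three parts.

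- The *spine* is a path $w_0,\dots,w_L$, where $w_j$ has label $j\bmod 3$.
- The *source vertices* are $u_{t,i}$ for $t\in\mathbb Z_r$ and $i\in[h]$. The vertex $u_{t,i}$ has *index* $t$, *level* $i$ and label $i \bmod 3$. For $i<h$ it is joined to $u_{t+i,\,i+1}$. This gives $r$ disjoint *source paths* with $h$ vertices each.
- The *cross edges* join $w_{th+i}$ to $u_{t,\sigma_t(i)}$ for $0\le t<r$ and $i\in[h]$.

A vertex with label $c$ has at most one neighbour of each label. These are its *successor* (label $c+1$) and *predecessor* (label $c-1$) on its path, and its *partner* (label $c$) along a cross edge.

For $b\in\mathbb F_2$, the graph $G_\sigma^b$ has the following vertices, with labels inherited from $B_\sigma$:

- $(u_{t,i},z)$ for $z\in\mathbb F_2$, where $z=0$ is required if $i=1$;
- $(w_j,x,y)$ for $x,y\in\mathbb F_2$, where $x=y=0$ is required if $j=0$, and $y=b$ is required if $j=L$.

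Two vertices are adjacent if their base vertices are adjacent and their bits satisfy the equation of that edge:

| Edge of $B_\sigma$ | Vertices of $G^b_\sigma$ | Equation |
|---|---|---|
| on a source path | $(u,z)$, $(u',z')$ | $z=z'$ |
| on the spine | $(w_j,x,y)$, $(w_{j+1},x',y')$ | $y=x'$ |
| cross edge | $(w_j,x,y)$, $(u,z)$ | $y=x+z$ |

The graph $G_\sigma^b$ has fewer than $6L$ vertices. Degrees are at most $2+2+1$ over the spine and at most $1+1+2$ over source vertices.

Forgetting the bits is a homomorphism $G_\sigma^b\to B_\sigma$. A *lift* of a homomorphism $\psi:F\to B_\sigma$ is a homomorphism $F\to G_\sigma^b$ that projects to $\psi$. The next lemma adapts an argument of Roberson (2022).

**Lemma 4.** *A pattern $F$ separates $G_\sigma^0$ and $G_\sigma^1$ if and only if some homomorphism $F\to B_\sigma$ has no lift to $G_\sigma^1$. The same holds with all labels erased.*

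*Proof.* The lifts of $\psi$ to $G^b_\sigma$ are the solutions of a linear system over $\mathbb F_2$. Its coefficient matrix does not depend on $b$, and it is homogeneous for $b=0$. Thus $\psi$ has a positive number of lifts to $G_\sigma^0$, and either equally many or none to $G_\sigma^1$. Summing over $\psi$ gives the claim. ∎

### 3.2 Lifting Products of Base Graphs

The central step is that the contradiction in $G^1_\sigma$ is invisible to every pattern that also maps to another base graph.

**Lemma 5.** *For distinct $\sigma,\tau\in\Sigma$, the first projection $B_\sigma\times B_\tau\to B_\sigma$ has a lift to $G_\sigma^1$.*

*Proof.* Labels determine the type of an edge. Hence each edge of the product joins a pair either to the pair of its successors or to the pair of its partners. Edges of the first kind partition the vertices of the product into paths, which we call *tracks*. Along a track, each coordinate moves forward on the spine or on one source path.

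As $\sigma\ne\tau$ consist of permutations, there are $t$ and $i$ with $\alpha:=\sigma_t(i)>\tau_t(i)=:\beta$. Let $Q$ be the track through $(u_{t,\alpha},u_{t,\beta})$. It has two properties.

(a) No pair in $Q$ has its first coordinate on level $1$, because the first level always exceeds the second by $\alpha-\beta$.

(b) Exactly one of the pairs $(w_j,w_j)$ has its partner pair in $Q$. To see this, note that each step along $Q$ changes the difference of the two indices by $\alpha-\beta$. The track has fewer than $h$ edges, $0<\alpha-\beta<h$, and $r\ge h^2$. So $(u_{t,\alpha},u_{t,\beta})$ is the only pair in $Q$ whose indices are equal. The partners of $w_j$ in $B_\sigma$ and in $B_\tau$ always have equal indices, and they form this particular pair only for $j=th+i$.

We now assign the bits. Put $z=1$ on $Q$, and $z=0$ on all other pairs whose first coordinate is a source vertex. This satisfies the source path equations and, by (a), the requirement on level $1$.

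For a pair whose first coordinate is on the spine, let $\rho$ be the bit $z$ of its partner pair, or $0$ if it has none. Along each track over the spine, impose $y=x+\rho$ at every pair and $x'=y$ for consecutive pairs. This satisfies all spine and cross equations and leaves one free bit per track.

It remains to ensure $x=y=0$ over $w_0$ and $y=1$ over $w_L$. Over $w_0$ we have $\rho=0$, so each of these requirements fixes just the free bit. A track subject to both has $L+1>h$ vertices. Its second coordinate must then run through the whole spine as well, so it is the track $(w_0,w_0),\dots,(w_L,w_L)$. By (b), its values $\rho$ sum to $1$. Starting with $x=0$ therefore ends with $y=1$. ∎

*Proof of Theorem 3.* For large $n$, choose $h=3\lfloor (n/6)^{1/3}/3\rfloor$ and $r=\lfloor n/(6h)\rfloor\ge h^2$. Then $n/6-h\le L\le n/6$, and
$$N=|\Sigma|=\big((h/3)!\big)^{3r}\ge\Big(\frac h{3e}\Big)^{L}=n^{(1/18-o(1))n}.$$

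For (1), take a copy of the spine. For each $j\ge1$, attach to $w_j$ a private copy of the path that leads from its partner down to level $1$. This tree has a natural homomorphism to $B_\sigma$. In any lift, $z=0$ on all attached paths, so $x=y=0$ along the whole spine. Hence there is no lift to $G_\sigma^1$, and Lemma 4 applies with or without labels.

For (2), suppose that $F$ separates the pair of $\tau$, and let $\sigma\neq\tau$. There is a homomorphism $\chi:F\to B_\tau$. For any homomorphism $\psi:F\to B_\sigma$, the map $(\psi,\chi)$ is a homomorphism to $B_\sigma\times B_\tau$. Composing it with the lift of Lemma 5 lifts $\psi$ to $G^1_\sigma$. By Lemma 4, $F$ does not separate the pair of $\sigma$.

For (3), let $\bar G$ be $G$ with its labels erased. Then
$$\hom(F,\bar G)=\sum_{\lambda:V(F)\to\mathbb Z_3}\hom\big((F,\lambda),G\big).$$
So every pair separated by $F$ is separated by one of its $3^{v(F)}$ labellings, and (2) applies to each labelling. ∎

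### 3.3 Lower Bounds for Every Distribution

**Corollary 6.** *Let $N$ be as in Theorem 3 and let $m\in\mathbb N$.*

1. *On $\mathcal G_n$, a complete set of patterns with at most $m$ vertices has at least $N/3^m$ members, and every distribution satisfies*
$$p(\mathcal D)\le 3^m/N+\Pr_{F\sim \mathcal D}\big(v(F)>m\big).$$
2. *On $\mathcal G_n^3$, every complete set of patterns has at least $N$ members, and every distribution satisfies $p(\mathcal D)\le 1/N$.*

*These bounds hold even if only pairs distinguished by colour refinement have to be separated.*

*Proof.* For pattern sets, count the pairs of Theorem 3 that they separate. For distributions, average the probability of separation over $\sigma\in\Sigma$. ∎

Thus $n^{\Omega(n)}$ samples are necessary for each of the embeddings of Welke et al. (2023).

- Their embedding $\varphi_F$ uses patterns from $\mathcal G_n$, so we can take $m=n$.
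- Their truncated embedding $\varphi^\downarrow_F$ assigns $0$ to larger patterns, so the bound $3^n/N$ holds for every distribution.
- Their $k$-WL embedding (Theorem 16) is implemented with a geometrically distributed pattern size. Taking $m=\lfloor\frac12\log_3N\rfloor$ makes both terms $n^{-\Omega(n)}$, already for $k=1$.

## 4 A Complete Subvector of Matching Size

We now show that the lower bound has the right order, even for dense graphs.

**Theorem 7.** *There is a set $\mathcal F_n\subseteq\mathcal G_n^q$ of $n^{O(n)}$ patterns that is complete on $\mathcal G_n^q$. It can be listed in time $n^{O(n)}$.*

Let $G$ and $G'$ have $n\ge 2$ vertices each and equally many vertices of each label. Label the *positions* $[n]$ accordingly by a map $\lambda$ whose classes are intervals. A *copy* is a pair $X=(H,\pi)$, where $H\in\{G,G'\}$ and $\pi:[n]\to V(H)$ is a label-preserving bijection. Its *matrix* has $x_{uv}=1$ if $\pi(u)$ and $\pi(v)$ are adjacent, and $x_{uv}=0$ otherwise. A set $\Gamma$ of unordered pairs of positions *certifies* $X$ if every copy that agrees with $X$ on $\Gamma$ has the same matrix as $X$.

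**Lemma 8.** *There is a family $\mathcal C_n$ of $n^{O(n)}$ sets of $O(n\log n)$ pairs each such that, for all $G$ and $G'$ as above, some copy is certified by a member of $\mathcal C_n$. The family depends only on $n$ and can be listed in time $n^{O(n)}$.*

*Proof sketch.* Suppose we repeatedly inspect a pair and keep the copies with the rarer value. This isolates a matrix after $\log_2(2\cdot n!)$ steps, but naming the inspected pairs takes $O(n\log^2n)$ bits.

To save the extra logarithm, we first inspect $O(n)$ stars whose leaves form intervals. This leaves only $2^{O(n)}$ ways to distribute the vertices among pieces of polylogarithmic size, apart from a remainder with a simple structure. Subgroup chains in the symmetric group have linear length, so the halving can then be confined to $O(n)$ pairs of pieces. Within these, a pair of positions is cheap to name. Appendix A contains the full proof.

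*Proof of Theorem 7.* Graphs with different label counts are separated by a one-vertex pattern. By taking a union over all sizes up to $n$, it suffices to treat non-isomorphic $G$ and $G'$ as above.

Let $\Gamma\in\mathcal C_n$ certify a copy $X$, say of $G$. Let $f$ be the product of $x_e$ over the $e\in\Gamma$ that are edges of $X$ and of $1-x_e$ over the other $e\in\Gamma$. The sum of $f$ over the copies of $G$ is positive. Its sum over the copies of $G'$ is zero, as none of them has the matrix of $X$.

Expanding $f$, we find $M\subseteq\Gamma$ for which the two sums of $\prod_{e\in M}x_e$ differ. These sums are $\operatorname{inj}(F,G)$ and $\operatorname{inj}(F,G')$ for the labelled graph $F=([n],M,\lambda)$. By Möbius inversion, some quotient $F/\mathcal P$ separates $G$ and $G'$.

This quotient has at most $n$ vertices. The number of choices for $(\Gamma,M,\lambda,\mathcal P)$ is at most
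$$|\mathcal C_n|\cdot2^{O(n\log n)}\cdot q^n\cdot n^n=n^{O(n)},$$
and we list all of them. ∎

Together, the two bounds give our main result.

**Theorem 9.** *For every fixed $q\geq 1$, a smallest subset of $\mathcal G_n^q$ that is complete on $\mathcal G_n^q$ has $n^{\Theta(n)}$ members. The largest separation probability of a distribution on $\mathcal G_n^q$ is $n^{-\Theta(n)}$. For $q\ge3$, both statements remain true if patterns of arbitrary size are allowed.*

*Proof.* For one direction use $\mathcal F_n$ and the uniform distribution on it. For the other use Corollary 6, with $m=n$ if $q\le2$. A pattern with a label that does not occur in the hard pairs separates none of them. ∎

Requiring efficient samples changes only the constant in the exponent.

**Corollary 10.** *There is a distribution $\mathcal D$ with full support on $\mathcal G_n$ and $p(\mathcal D)\ge n^{-O(n)}$ such that, for all $G\in\mathcal G_n$, computing $\hom(F,G)$ with $F\sim\mathcal D$ takes expected time polynomial in $v(G)$.*

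*Proof.* Welke et al. (2023, Theorem 15) give a distribution with full support and this runtime. Use it with probability $1-n^{-cn}$. Otherwise list $\mathcal F_n$, draw a uniform member and count by brute force. For a large constant $c$, this adds $O(1)$ to the expected time, and $p(\mathcal D)\ge n^{-cn}/|\mathcal F_n|$. ∎

## 5 Consequences for Graph Learning

In practice, Welke et al. (2023) concatenate homomorphism counts with the output of a message passing neural network (MPNN). Our lower bound also applies to this architecture, and it holds on average over the hard pairs.

**Proposition 11.** *Draw $\sigma\in\Sigma$ and $b\in\mathbb F_2$ uniformly and let $G$ be $G_\sigma^b$ with its labels erased. Suppose that a predictor receives*

- *the output on $G$ of an MPNN with fewer than $L/2=(1/12-o(1))n$ layers, and*
- *the counts $\hom(F,G)$ for $\ell$ patterns with at most $m$ vertices.*

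*If the predictor, the network and the patterns are chosen independently of $(\sigma,b)$, then the predictor outputs $b$ with probability at most $\frac12+\frac{\ell\,3^m}{2N}$. With labelled graphs and patterns, the bound is $\frac12+\frac{\ell}{2N}$ for patterns of any size.*

*Proof.* The output of an MPNN with $T$ layers depends only on the colour histogram after $T$ rounds (Morris et al., 2019; Xu et al., 2019). Let $\psi$ map a tree of radius less than $L/2$ to $B_\sigma$. No component of the preimage of the spine has both $w_0$ and $w_L$ in its image, since it would contain a path with at least $L$ edges. Put $x=y=1$ on the components whose image contains $w_L$, and set all other bits to $0$. This lifts $\psi$ to $G^1_\sigma$.

By Lemma 4 and Theorem 2, the MPNN has the same output for both values of $b$. By Theorem 3, so do the counts, except for at most $\ell3^m$ values of $\sigma$, or $\ell$ values in the labelled case. For all other $\sigma$, the predictor is correct with probability $1/2$. ∎

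Welke et al. observe that sampling labelled patterns tends to give unusable probabilities. The labelled case shows that no sampling scheme avoids this in the worst case.

They also suggest adapting the patterns to the training sample. For a sample $S$, at most $|S|-1$ patterns separate all non-isomorphic members, as each new pattern can be chosen to split a class. Proposition 11 still applies to such patterns on an independent test graph.

## 6 Discussion and Related Work

**Finitely many homomorphism counts.** Chen et al. (2022) showed that, for every $n$, two large patterns determine all unlabelled graphs with exactly $n$ vertices. Some restriction on the pattern size is therefore needed in the first part of Corollary 6. The second part shows that with three labels the number of patterns jumps to $n^{\Omega(n)}$. For digraphs, ten Cate et al. (2025, Theorem 4.3) used unions of directed cycles to prove that $\log_2n$ non-adaptive counts can be necessary.

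**$k$-WL test.** The graphs of Cai et al. (1992) can only be separated by patterns of linear treewidth. This forces a small separation probability on distributions that rarely draw such patterns, but it does not constrain other distributions. Lichter & Vinall-Smeeth (2026) give exponential lower bounds on the *size* of a separating pattern of bounded treewidth. Both results concern one hard pair, for which a single pattern always suffices. Theorem 3 concerns the *number* of patterns, whatever their treewidth.

**Parity constructions and products.** Our graphs are a variant of those of Cai et al. (1992). The reason for looking at products goes back to Lovász (1971) and Dvořák (2010): the counts from patterns that map to a graph $B$ see exactly the product with $B$. What we add is a family of $n^{\Omega(n)}$ base graphs, each of which hides the parity of every other.

**Edge reconstruction.** The counting argument of Müller (1977), as extended by Alon et al. (1989), shows that counts of subgraphs with $O(n\log n)$ edges determine a graph with $n$ vertices. Möbius inversion turns this into a complete set of $n^{O(n\log n)}$ patterns. Theorem 7 removes the logarithm from the exponent by restricting the shape of the patterns.

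**Isomorphism algorithms.** The first stage in the proof of Lemma 8 is modelled on Zemlyachenko's valence reduction (Zemlyachenko et al., 1985) and uses the smaller-half accounting of Hopcroft (1971). The aim of cutting $n!$ orderings down to $2^{O(n)}$ comes from Corneil & Goldberg (1984). Those algorithms may read the whole graph, whereas each of our steps needs a short witness.

## 7 Conclusion

We have shown that $n^{\Theta(n)}$ entries of the Lovász vector are necessary and sufficient for completeness, whether they are sampled or chosen by hand. The lower bound already holds for sparse graphs that colour refinement distinguishes, and with three labels it cannot be avoided by larger patterns.

We have not determined the constant in the exponent. For graphs with one or two labels, our lower bound covers patterns with up to $cn\log n$ vertices for some $c>0$. It would be interesting to know how quickly the number of patterns falls beyond that size.

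## Appendix A: Proof of Lemma 8

We use one external result: every strictly decreasing chain of subgroups of the symmetric group on $n$ points has fewer than $2n$ steps (Babai, 1986). Put
$$d=\lceil\log_2n\rceil,\qquad s=12d^2,\qquad \kappa=5n+n\log_2(2s).$$

### The family $\mathcal C_n$

For a position $v$ and an interval $J\subseteq[n]$, the *star* $(v,J)$ is the set of pairs $\{v,u\}$ with $u\in J\setminus\{v\}$. In particular, a single pair is a star. Given a collection of disjoint sets of positions, a *block* is the set of all pairs between two of these sets, or within one of them.

Let $\mathcal C_n$ consist of all unions $\Gamma_1\cup\Gamma_2\cup\Gamma_3$ of the following kind.

- $\Gamma_1$ is a union of at most $5n$ stars and has at most $11nd$ pairs.
- $\Gamma_2$ has at most $\kappa$ pairs. They lie in at most $7n$ blocks of some collection of disjoint sets of size at most $2s$.
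- $\Gamma_3$ is a graph whose components have at most $d$ vertices.

Each such union has $O(n\log n)$ pairs. There are at most $(n^3+1)^{5n}$ choices for $\Gamma_1$ and at most $n^n2^{nd}$ for $\Gamma_3$. For $\Gamma_2$, there are at most $(n+1)^n(n^2+1)^{7n}$ choices for the collection and the blocks. The blocks contain at most $28ns^2$ pairs, and the number of ways to select at most $\kappa$ of them is at most
$$(28e\,ns^2/\kappa)^{\kappa}=2^{O(n\log^2s)}\le n^{O(n)}.$$
So $|\mathcal C_n|\le n^{O(n)}$, and these descriptions can be enumerated in time $n^{O(n)}$.

### Survivors and witnesses

We maintain a nonempty set $S$ of *survivors*, initially all copies. Whenever we restrict $S$ to a subset $S'$, we give each $X\in S'$ a *witness*. This is a set of pairs such that every member of $S$ that agrees with $X$ on these pairs lies in $S'$.

At the end, all survivors will have the same matrix. A final survivor $X$ is then certified by the union of its witnesses, because a copy that agrees with $X$ on this union survives each restriction in turn. It suffices to make this union a member of $\mathcal C_n$.

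In the first two stages we also maintain a partition of $[n]$ that refines the label classes. Let $Y$ be the group of permutations that preserve each of its parts. It acts freely on copies by $(H,\pi)\mapsto(H,\pi\circ g)$. An orbit is specified by $H$ and the images of the parts under $\pi$. We keep $S$ invariant under $Y$ and write $K$ for its number of orbits. Initially the parts are the label classes and $K=2$.

### Stage 1: Making rows nearly constant

In this stage the parts are intervals, which we call *cells*. For a survivor, a position $v$ and a cell $C$, count the occurrences of the rarer value among $(x_{vu})_{u\in C}$. Let $a$ be the maximum of this count over all survivors, positions and cells. As long as $a>d$, we do the following.

Choose a cell $C$ and a value $b$ that attain the maximum, so that $a\le|C|/2$. Let $I$ be the first $a$ positions of $C$. Keep the survivors in which
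$$I=\{u\in C: x_{vu}=b\}\quad\text{for some position }v,$$
and split $C$ into $I$ and $C\setminus I$.

The new set is nonempty, since we may permute $C$, and it is invariant under the new group. Within an old orbit, $\pi(I)$ is determined by the vertex $\pi(v)$. So $K$ grows by a factor of at most $n$.

A witness is the star $(v,J)$, where $J$ consists of the first $\min\{2a+1,|C|\}$ positions of $C$. This is clear if $J=C$. Otherwise, a previous survivor that agrees on this star has at least $a+1$ entries $1-b$ in row $v$ within $C$. By the maximality of $a$ it has at most $a$ entries $b$ there, and these are exactly the entries in $I$.

Each step increases the number of cells with more than $d$ positions, so there are at most $n/d$ steps. Each position of $I$ moves to a cell of at most half the size, so the values $a$ sum to at most $nd$. Hence this stage uses at most $n$ stars with at most $3nd$ pairs, and it ends with
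$$K\le2n^{n/d}\le2^{n+1}.$$

From now on the cells are fixed. In every survivor, every row is constant on every cell up to at most $d$ exceptions.

### Stage 2: Cutting out small pieces

Call a cell *large* if it has more than $s$ positions. For a large cell $C$, let $T_C$ be its first $2d+1$ positions. In a given survivor, let $\mu(v,C)$ be the majority value of row $v$ on $C$. It is also the majority value of that row on $T_C$.

Draw an *arc* $v\to u$ if $u$ lies in a large cell $C$ and $x_{vu}\ne\mu(v,C)$. Loops are allowed. Each position sends at most $d$ arcs into each cell, and permuting positions within cells permutes the arcs accordingly. Among survivors, the presence of the arc $v\to u$ is determined by the two stars $(v,\{u\})$ and $(v,T_C)$, which contain at most $4d$ pairs.

We build a collection of disjoint *pieces*, each contained in a cell and of size at most $2s$. Their union is $Z$, and positions outside $Z$ are *free*. The partition that defines $Y$ now consists of the pieces and the nonempty sets $C\setminus Z$.

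The initial pieces are the cells that are not large and the sets $T_C$. There are at most $n/s$ large cells, so this refinement multiplies $K$ by at most $n^{3dn/s}\le2^{n/4}$. We then apply the following two steps as long as possible, always preferring the first.

**Growth step.** Suppose that, in some survivor, an arc leads from a piece $P$ to $C\setminus Z$. For $A\subseteq P$, let $R(A)$ be the set of positions in $C\setminus Z$ that receive an arc from $A$. This set depends on the survivor.

Let $j$ be the least size of a set $A\subseteq P$ with $|R(A)|\ge s$ in some survivor. If there is no such set, let $j=|P|$. Let $a$ be the maximum of $|R(A)|$ over all survivors and all $j$-subsets $A$ of $P$. Then $1\le a<s+d\le2s$, since adding one position to $A$ adds at most $d$ positions to $R(A)$.

Fix $I\subseteq C\setminus Z$ with $|I|=a$. Keep the survivors in which $I=R(A)$ for some $j$-subset $A$ of $P$, and make $I$ a piece. The new set is nonempty, since we may permute $C\setminus Z$, and it is invariant under the new group.

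As a witness, take the stars that determine one arc from $A$ to each position of $I$. They force $R(A)\supseteq I$, and equality follows from the maximality of $a$.

Within an old orbit, $\pi(I)$ is determined by the subset $\pi(A)$ of $\pi(P)$. If $j=|P|$, then $K$ does not grow. Otherwise $a\ge s$, and $K$ grows by a factor of at most $2^{|P|}\le2^{2s}\le4^a$.

**Seed step.** Suppose that no growth step applies, and that in some survivor a free position $v$ reaches at least $d$ positions, itself included, by directed paths within the free positions. Keep the survivors in which this holds for $v$, and make $\{v\}$ a piece.

The new set is invariant under the new group. The stars that determine $d-1$ arcs of a tree directed away from $v$ form a witness. The number $K$ grows by a factor of at most $n$.

**Total cost.** When no growth step applies, no arc leaves $Z$ in any survivor. Hence a seed step and the growth steps after it add at least $d$ positions to $Z$, and there are at most $n/d$ seed steps. The values $a$ of the growth steps sum to at most $n$.

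The witnesses of this stage therefore involve at most $2n$ arcs, that is, at most $4n$ stars with at most $8nd$ pairs. Together with Stage 1 they form an admissible $\Gamma_1$. The stage ends with
$$K\le2^{n+1}\cdot2^{n/4}\cdot4^n\cdot n^{n/d}\le2^{5n}.$$

### The structure of the free positions

Fix a survivor. For $v\in Z$ and a large cell $C$, the value $\mu(v,C)$ is determined by the entries within $Z$, because $T_C\subseteq Z$. As no arc leaves $Z$, we have $x_{vu}=\mu(v,C)$ for all free $u\in C$.

For large cells $C$ and $C'$, possibly equal, let $c(C,C')$ be the majority of the values $\mu(t,C')$ over $t\in T_C$. This too is determined by the entries within $Z$.

Suppose that $v\in C'$ receives no arc from $T_C$. Then $x_{vt}=\mu(t,C')$ for all $t\in T_C$, and so $\mu(v,C)=c(C,C')$. This applies to every free $v\in C'$. It also applies to all but at most $(2d+1)d\le|C'|/4$ positions of $C'$. Since $d\le|C|/12$, a fraction of at least $\frac34\cdot\frac{11}{12}>\frac12$ of the entries in $C'\times C$ equal $c(C,C')$. The matrix is symmetric, so $c(C,C')=c(C',C)$.

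Call a pair of distinct free positions $u\in C$ and $v\in C'$ a *defect* if $x_{uv}\ne c(C,C')$. By the previous paragraph, a defect yields both arcs $u\to v$ and $v\to u$. As no seed step applies, we obtain:

> (∗) In every survivor, the defects form a graph whose components have at most $d$ vertices. The matrix is determined by its entries within $Z$ and its set of defects.

### Stage 3: Fixing the entries within $Z$

Let $Y$ be the group at the end of Stage 2, and let $Y_0$ be its subgroup that fixes $Z$ pointwise. The pieces have size at most $2s$, so $|Y|/|Y_0|\le(2s)^n$. We maintain a group $Y'$ with $Y_0\le Y'\le Y$ under which $S$ is invariant, starting with $Y'=Y$.

As long as the survivors disagree on some block of the pieces, we perform a *round* on that block. Pick a pair in the block on which they disagree, and keep the survivors with the rarer value, breaking ties arbitrarily. This pair is the witness. Repeat until all survivors have the same assignment $\omega$ on the block.

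After the round, $S$ consists of exactly those earlier survivors that have assignment $\omega$. The group $Y'$ preserves the block and so acts on its assignments. Replace $Y'$ by the stabiliser $Y''$ of $\omega$ in $Y'$. It contains $Y_0$ and leaves the new $S$ invariant.

Each $Y'$-orbit meets the new $S$ in a single $Y''$-orbit or not at all. Hence the number of orbits never grows. If $Y''=Y'$, it at least halves, because $|S|$ at least halves and the action is free. This can happen at most $5n$ times. By Babai's theorem, $Y''\ne Y'$ happens fewer than $2n$ times. So there are at most $7n$ rounds.

Each inspected pair at least halves $|S|$, which starts at no more than $2^{5n}|Y|$ and ends at no less than $|Y_0|$. Hence at most $5n+n\log_2(2s)=\kappa$ pairs are inspected. They form an admissible $\Gamma_2$.

### Stage 4: Fixing the defects

All survivors now agree within $Z$, so they share the values $c(C,C')$. Choose a survivor $X$ with the largest number of defects, let $\Gamma_3$ be its set of defects, and keep the survivors that agree with $X$ on $\Gamma_3$.

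Each of them has all the defects of $X$ and, by maximality, no others. By (∗), they all have the matrix of $X$, and $\Gamma_3$ is admissible. Thus $X$ is certified by $\Gamma_1\cup\Gamma_2\cup\Gamma_3\in\mathcal C_n$. ∎
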